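# The causation capacity of linear response networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auconi, Giansanti and Klipp introduced a measure of the causal influence of an Ornstein–Uhlenbeck signal on a linear response. They found that its peak saturates near 0.55 nats, and named this limit the causation capacity. We ask how the capacity depends on the network between signal and response. We consider stable linear Langevin networks of $n$ nodes in which the response is at least $d$ links from the signal. The intermediate nodes are unobserved, and all rates, couplings and noise strengths can be tuned. Without feedbacks the capacity is $\frac12\ln(\pi\sqrt{n^2-d^2})+o(1)$ as $n-d\to\infty$. With feedbacks that do not reach the signal it is $\frac16\ln[n^2(n-d+1)]+O(1)$, uniformly in $n$ and $d$. Up to bounded terms, a chain has capacity $\frac14\ln n$, a chain with backward links $\frac13\ln n$, and one incoherent feed-forward loop with equal arms $\frac12\ln n$. In all these networks the influence is at least $\frac12\ln\frac34$, a value that can be approached without feedbacks.

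*"Though distant objects may sometimes seem productive of each other, they are commonly found upon examination to be linked by a chain of causes."*

David Hume [1]

## I. INTRODUCTION

A stimulus seldom acts directly on the variable in which we observe its effect. In a cell, a change in the environment passes through receptors, kinases and transcription factors, most of which are not measured. These intermediates blur the signal. They also store it, so the response can later reveal something about the signal that it does not yet contain. It is therefore not obvious whether an indirect cause should count as weaker or stronger than a direct one.

Auconi, Giansanti and Klipp [2] proposed a measure with which this can be decided. Working within information decomposition [3,4], they defined the causal influence of a signal $x$ on a response $y$ as

$$C_{x\to y}(\tau)=I(x(t),y(t+\tau))-R(\tau),\qquad R=-\tfrac12\ln\!\big[1-(1-e^{-2I_{xy}})(1-e^{-2I_{tot}})\big].\tag{1}$$

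Here $I_{xy}=I(x(t),y(t))$ and $I_{tot}=I(y(t+\tau),(x(t),y(t)))$. For a single link $x\to y$ they observed that the mutual information diverges as the signal slows down, while the peak of $C_{x\to y}$ saturates at about 0.55 nats. They called this value the causation capacity.

We ask what the causation capacity of a network is, given its size and the distance from signal to response. The question reduces to approximating a pure delay by a stable rational function with $n$ poles and at most $n-d$ zeros.

Much is known when the zeros are unrestricted. Glover, Lam and Partington [5] obtained optimal convergence rates for delay systems, and Mäkilä and Partington [6] analysed Laguerre and Kautz approximants. Baratchart, Chevillard and Qian [7] gave general mean-square lower bounds. François, Orvieto and Bach [8] bounded the accuracy with which a discrete-time linear network recalls a past input.

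For the related problem of minimizing the variance of a random delay of mean one, Aldous and Shepp [9] showed that the best Markov chain with $n$ transient states gives $1/n$. Battagliola and Peralta [10] recently found the optimum, asymptotically $\pi^2/n^2$, among all densities with $n$ real poles.

To our knowledge, the optimal error with a prescribed number of zeros has not been determined. We find its order for all $n$ and $d$, with and without feedbacks. Without feedbacks we also find the exact constant as $n-d\to\infty$. Section II.A gives the reduction, and Sections II.B and II.C give the two laws. The longer proofs are in the appendices.

## II. RESULTS

### A. Causal influence as the accuracy of a delay

The signal $x$ is a stationary Ornstein–Uhlenbeck process with unit variance and relaxation time $t_{\rm rel}$. It drives $n$ further nodes:

$$\frac{dz}{dt}=Az+bx+\text{noise},\qquad z\in\mathbb R^n,\qquad y=z_n.\tag{2}$$

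The eigenvalues of $A$ have negative real parts. The noise is Gaussian, white, independent of $x$, and possibly zero. The system is stationary, and $y$ has positive variance.

There is a link $x\to z_j$ if $b_j\ne0$, and a link $z_i\to z_j$ if $i\ne j$ and $A_{ji}\ne0$. A *feedback* is a directed cycle. No link enters $x$, so signal and response stay distinct even when feedbacks are present. The *depth* is the number of links in a shortest path from $x$ to $y$.

We apply eq. (1) to the pair $x,y$, leaving the other nodes unobserved. For $1\le d\le n$, define the capacity $K_f(n,d)$ as the supremum of $C=C_{x\to y}(\tau)$ over all $\tau,t_{\rm rel}>0$ and all networks (2) of depth at least $d$. Define $K_0(n,d)$ in the same way for networks without feedbacks. Throughout,

$$m=n-d.$$

At depth $d$, this is the number of nodes off a shortest path.

Normalize $y$ to unit variance. Put $\rho=\langle x(t)y(t)\rangle$, $\sigma^2=1-\rho^2$ and $r=\langle x(t)y(t+\tau)\rangle$. The response is never a multiple of a present or delayed value of $x$, because its transfer function vanishes at high frequency. Hence $\sigma>0$ and $|r|<1$.

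Write $y=\rho x+\sigma u$ and $\kappa=\langle u(t)u(t+\tau)\rangle$. The variable $u(t)$ is uncorrelated with $x(t)$. Since the signal is autonomous and Markovian, $u(t)$ is also uncorrelated with $x(t+\tau)$. Therefore $1-e^{-2I_{tot}}=r^2+\sigma^2\kappa^2\le1$, and eq. (1) becomes

$$e^{2C}=\frac{1-\rho^2(r^2+\sigma^2\kappa^2)}{1-r^2}=\rho^2+\frac{\sigma^2(1-\rho^2\kappa^2)}{1-r^2}.\tag{3}$$

**Proposition.** *In every network (2), $C\ge\frac12\ln\frac34$. The bound is approached by the loop $x\to z_1\to y$, $x\to y$, with three positive links.*

*Proof.* Eq. (3) gives $e^{2C}\ge1-\rho^2\sigma^2\kappa^2\ge3/4$.

For sharpness take $t_{\rm rel}=1$, $\dot z_1=\varepsilon(x-z_1)$ and $\tau=\varepsilon^{-1/2}$. Let $y$ relax arbitrarily fast to $x+z_1/\langle z_1^2\rangle^{1/2}$. The variance of $z_1$ is $\varepsilon/(1+\varepsilon)$. Its covariance with $x$ lies in $[0,2\varepsilon]$ at every lag, and its autocorrelation is at least $e^{-\varepsilon\tau}$. As $\varepsilon\to0$ we get $\rho^2\to1/2$, $r\to0$ and $\kappa\to1$. ∎

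We turn to large values of $C$. Choose time units with $\tau=1$, and set $a=1/t_{\rm rel}$. For variables of unit variance, $\sqrt{1-\langle XY\rangle^2}$ is the norm of the difference of the projections onto $X$ and $Y$, so it obeys the triangle inequality. Applied to $x(t)$, $x(t+1)$ and $y(t+1)$, this gives $|\sigma-\sqrt{1-e^{-2a}}|\le\sqrt{1-r^2}$, and likewise with the three distances permuted.

By eq. (3), $e^{2C}$ lies between $\sigma^2/(1-r^2)$ and $1+\sigma^2/(1-r^2)$. Thus

$$(Z-1)^2\le e^{2C}\le1+(Z+1)^2,\qquad Z^2=\frac{1-e^{-2a}}{1-r^2}.\tag{4}$$

The influence is large exactly when the later response recalls $x(t)$ much better than the later signal does.

The transfer function from $x$ to $y$ is $H(s)=e_n^{T}(s-A)^{-1}b=N(s)/P(s)$, with $P=\det(s-A)$. Depth at least $d$ gives $e_n^TA^jb=0$ for $j<d-1$, so $\deg N\le m$. Without feedbacks $A$ is triangular after relabelling, and $P$ has real roots.

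Let $\mathcal R_f(m,n)$ be the set of real rational functions $N/P$ with $\deg N\le m$ and with $P$ monic of degree $n$, having all its roots in $\operatorname{Re}s<0$. Let $\mathcal R_0(m,n)$ be the subset where these roots are real.

Every such function comes from a network. Let $-\beta$ be the mean of the roots of $P$, and expand

$$P=(s+\beta)^n+\sum_{j=1}^{n-1}p_j(s+\beta)^{j-1},\qquad N=\sum_{j=1}^{m+1}b_j(s+\beta)^{j-1}.$$

With $z_0=0$ and all remaining coefficients zero, the network

$$\dot z_j=-\beta z_j+z_{j-1}-p_jy+b_jx,\qquad j=1,\dots,n,\tag{5}$$

has characteristic polynomial $P$, transfer function $N/P$ and depth at least $d$. If $P=\prod_j(s+\beta_j)$ has real roots, we can instead give $z_j$ the decay rate $\beta_j$, set all $p_j=0$, and expand $N=\sum_jb_j\prod_{i<j}(s+\beta_i)$. No feedback is then needed.

Define

$$\mathcal E_a(H)=\frac1\pi\int_{\mathbb R}|H(i\omega)-e^{-i\omega}|^2\frac{a\,d\omega}{a^2+\omega^2},\qquad Q_a(H)=\frac{1-e^{-2a}}{\mathcal E_a(H)}.$$

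We have $1-r^2=\min_c\langle(c\,y(t+1)-x(t))^2\rangle$, and this mean square is $\mathcal E_a(cH)$ plus a nonnegative noise term. So the supremum of $Z^2$ over networks is

$$B_*(m,n)=\sup\{Q_a(H):a>0,\ H\in\mathcal R_*(m,n)\},\qquad *\in\{0,f\}.$$

Taking $H\to0$ and $a\to\infty$ shows that $B_*\ge1$. The Proposition and eq. (4) now give

$$K_*(n,d)=\tfrac12\ln B_*(m,n)+O(B_*^{-1/2}).\tag{6}$$

Two elementary estimates will be used repeatedly. Letting $a\to0$ gives, for every $H\in\mathcal R_*$,

$$B_*\ge\frac1{\mathcal J(H)},\qquad\mathcal J(H)=\frac1{2\pi}\int_{\mathbb R}|H(i\omega)-e^{-i\omega}|^2\frac{d\omega}{\omega^2}.\tag{7}$$

For any $\Omega_0>0$ and $\Omega=\max(a,\Omega_0)$, comparing the weights gives

$$\mathcal E_\Omega(H)\le\frac\Omega a\,\frac{1-e^{-2a}}{Q_a(H)}\le\frac{\max(1,2\Omega_0)}{Q_a(H)}.\tag{8}$$

### B. Networks without feedbacks

**Theorem 1.** *As $n-d\to\infty$, uniformly in $d\ge1$,*

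$$K_0(n,d)=\tfrac12\ln\big(\pi\sqrt{n^2-d^2}\big)+o(1).\tag{9}$$

*For all $1\le d\le n$, $K_0(n,d)=\frac14\ln[n(n-d+1)]+O(1)$, with an absolute bound on the error.*

The upper bound is proved in Appendix A and the lower bound in Appendix B. An asymptotically optimal network is a chain in which every node decays at rate $n/\tau$ and the signal feeds the first $m+1$ nodes.

A filter that reproduces the delay for $|\omega|<\Omega$ and vanishes elsewhere has $\mathcal J=1/(\pi\Omega)$. Eq. (9) thus says that the best usable bandwidth satisfies $(\Omega\tau)^2+d^2=n^2$.

The case $d=n$ is the plain chain, with capacity $\frac14\ln n+O(1)$. A network with only one more link can have twice this capacity.

**Corollary.** *Let two disjoint chains of $\ell$ nodes lead from $x$ to $y$, so that $n=2\ell+1$. As $\ell\to\infty$, the supremum of $C$ over this wiring is*

$$\tfrac12\ln\big(\tfrac{\sqrt3}2\pi n\big)+o(1).$$

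*This value is approached with a single negative link.*

*Proof.* The upper bound is Theorem 1 with $d=\ell+1$.

For the lower bound, Appendix B with $(n,d)=(2\ell,\ell)$ supplies $H=N/(s+2\ell)^{2\ell}$ with $\deg N\le\ell$ and $1/\mathcal J(H)\ge(1-o(1))\sqrt3\pi\ell$. Take a monic $P_1$ with $\ell$ distinct real roots near $-2\ell$. For small $\varepsilon$, the polynomial $P_1-\varepsilon N$ also has $\ell$ negative roots. So

$$\frac1\varepsilon\Big(\frac1{P_1-\varepsilon N}-\frac1{P_1}\Big)\frac\beta{s+\beta}$$

is the transfer function of two positive chains, one of which inhibits $y$. Let $\beta\to\infty$, then $\varepsilon\to0$, then $P_1\to(s+2\ell)^\ell$. The function tends to $H$ uniformly on the imaginary axis, so $\mathcal E_a$ converges for each $a$. Now let $a\to0$ and use eq. (4). ∎

Asymptotically, this single incoherent loop is within $\frac12\ln(2/\sqrt3)\approx0.07$ nats of the best network of the same size without feedbacks.

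### C. Networks with internal feedbacks

**Theorem 2.** *For all $1\le d\le n$,*

$$K_f(n,d)=\tfrac16\ln\big[n^2(n-d+1)\big]+O(1),\tag{10}$$

*with an absolute bound on the error.*

The lower bound is proved in Appendix C and the upper bound in Appendix D. By eq. (5), it is enough to use backward links that start from the response.

The exponents have an informal explanation. A plain chain with unit delay has a gain error of order $\omega^2/n$. Backward links can flatten the gain, but they leave a phase error of order $\omega^3/n^2$. Each zero of the transfer function corrects a bounded amount of either error. Setting the errors equal to $m+1$ gives the two bandwidths. The main work is to show that no other design does better.

Subtracting the two laws gives

$$K_f(n,d)-K_0(n,d)=\frac1{12}\ln\frac n{n-d+1}+O(1).\tag{11}$$

Along a sequence with $n\to\infty$, the advantage of feedback therefore diverges exactly when $d/n\to1$.

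## III. DISCUSSION

By the measure (1), an indirect cause can be arbitrarily stronger than a direct one, though the gain is only logarithmic in the number of intermediates. The coefficient of the logarithm depends on the wiring. It is $1/4$ for a chain, $1/3$ for a chain with backward links, and $1/2$ for a balanced incoherent loop. No wiring exceeds $1/2$.

The lower end of the range behaves differently. In [2], negative values of the influence were discussed in connection with feedback between $x$ and $y$. The Proposition shows that one slow unobserved node already produces them, and that no larger network (2) goes lower.

It matters that the intermediates are unobserved. Ref. [2] also defines a version conditioned on all other ancestors of $x$ or $y$, and that version has infinite capacity already for $x\to z_1\to y$. To see this, let $y$ relax very fast to $z_1$, with a small and equally fast noise of fixed variance. Given $z_1(t)$, the variables $x(t)$ and $y(t)$ become independent, so the redundancy vanishes. As the noise is then reduced, the influence tends to the transfer entropy from $x$ to $z_1$. For noiseless $z_1$ this diverges as $\tau\to0$ [2].

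Our capacities are suprema over unrestricted parameters. The Corollary uses a near cancellation between large contributions, and bounded gains together with unavoidable noise could lower the attainable values considerably. We have not determined the additive constant in eq. (10), nor the capacity of an arbitrary fixed wiring diagram.

## APPENDIX A: REAL DECAY RATES LIMIT THE BANDWIDTH

We first bound the growth of a transfer function as the imaginary axis is rotated. The proof starts from the Bernstein–Walsh comparison with Green functions, on a segment chosen like the Mhaskar–Rakhmanov–Saff interval of weighted approximation [11].

**Lemma.** *Let $0<d<n$ and $G\in\mathcal R_0(n-d,n)$, with $|G|\le1$ on the imaginary axis. For $\nu>0$ and $0\le\epsilon<\pi/2$,*

$$|G(i\nu e^{i\epsilon})|\le\frac{\exp(\epsilon\sqrt{n^2-d^2})}{\cos^n\epsilon}.$$

*Proof.* Let $-\beta_j$ be the roots of the denominator. Choose $L>0$ so that the angles $\vartheta_j=\arctan(L/\beta_j)$ satisfy $\sum\cos\vartheta_j=d$. Since $|\sum e^{i\vartheta_j}|\le n$,

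$$\textstyle\sum_j\sin\vartheta_j\le\sqrt{n^2-d^2}.\tag{A1}$$

The map $s=2Lw/(w^2-1)$ sends $\operatorname{Re}w>0$ conformally onto the sphere minus $[-iL,iL]$. It sends $1$ to $\infty$. It sends some $c_j\in(0,1)$ to $-\beta_j$, and

$$\cos\vartheta_j=\frac{2c_j}{1+c_j^2},\qquad\sin\vartheta_j=\frac{1-c_j^2}{1+c_j^2}.$$

Put $F_j=\operatorname{Re}\mathcal F_j$, where

$$\mathcal F_j=\ln\frac{c_j+w}{c_j-w}-\cos\vartheta_j\ln\frac{1+w}{1-w}.$$

The function $\ln|G|-\sum F_j$ is subharmonic off the segment. This includes the poles, and also infinity, where $G=O(|s|^{-d})$. It is nonpositive on the segment, so $\ln|G|\le\sum F_j$.

Drop the index $j$. Differentiation gives

$$\frac{d\mathcal F}{d\ln s}=\frac{2\sin\vartheta}{c/w-w/c}.\tag{A2}$$

On the ray $s=i\nu e^{i\epsilon}$ with $\epsilon>0$, $F$ tends to $0$ at the origin and to $-\infty$ at infinity. At a positive maximum the real part of (A2) vanishes, which forces $|w|=c$.

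On the arc $w=ce^{i\eta}$, the identity $2L/s=w-1/w$ gives $\tan\epsilon=\sin\vartheta\,|\cot\eta|$. There (A2) is purely imaginary, with modulus

$$\frac{\sin\vartheta}{|\sin\eta|}=\sqrt{\sin^2\vartheta+\tan^2\epsilon}.$$

Integrate along the arc from its endpoint on the segment, where $F=0$ and $\epsilon=0$. On the whole ray we obtain

$$F\le\int_0^\epsilon\sqrt{\sin^2\vartheta+\tan^2\epsilon'}\,d\epsilon'\le\epsilon\sin\vartheta-\ln\cos\epsilon.$$

Sum over $j$ and use (A1). ∎

**The upper bound in eq. (9).** Put $\Omega_0=\sqrt{n^2-d^2}$, so that $\Omega_0^2\ge mn$. Take any sequence with $m\to\infty$, $H\in\mathcal R_0(m,n)$ and $Q=Q_a(H)\ge\Omega_0$. We show that $\limsup Q/\Omega_0\le\pi$, passing to subsequences freely.

Let $\Omega=\max(a,\Omega_0)$ and $\varphi(\nu)=e^{i\Omega\nu}H(i\Omega\nu)$. Eq. (8) gives $\mathcal E_\Omega(H)\le2$, hence

$$\int\frac{|\varphi|^2}{1+\nu^2}\,d\nu\le6\pi.$$

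We may assume that $\varphi$ converges weakly to some $\varphi_\infty$ in this weighted $L^2$ space. We claim that $\varphi_\infty=0$ for $|\nu|>1$.

Expansion in Legendre polynomials gives $|p(1)|^2\le\frac12(m+1)^2\int_{-1}^1|p|^2$ when $\deg p\le m$. Apply this to the rescaled numerator of $H$. Since the poles are real, $|P(i\omega)|$ increases with $|\omega|$. For $\nu>0$ it follows that

$$|\varphi(\nu)|^2\le\frac{(m+1)^2}{2\nu}\int_{-\nu}^\nu|\varphi|^2\le3\pi(m+1)^2\,\frac{1+\nu^2}\nu.$$

So $G(s)=sH(\Omega s)/(1+s)^2$ is bounded by $3(m+1)$ on the imaginary axis. The Lemma applies to a multiple of $G$ with $(n+2,d+1)$ in place of $(n,d)$, and $\sqrt{(n+2)^2-(d+1)^2}\sim\Omega_0$.

Fix $1<\nu_1<\nu_2$. Set $\delta=\frac14\min(1,\nu_1-1)$ and $\epsilon_0=\delta\Omega_0/n$. Consider the annular sector

$$s=i\nu e^{i\epsilon},\qquad\nu_1\le\nu\le\nu_2,\qquad0\le\epsilon\le\epsilon_0.$$

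There $\nu\sin\epsilon\ge(1+3\delta)\epsilon$. For large $m$ we also have $-(n+2)\ln\cos\epsilon\le n\epsilon^2\le\delta\Omega_0\epsilon$. The Lemma then gives

$$|G(s)e^{\Omega s}|\le3(m+1)e^{-\delta\Omega_0\epsilon}.$$

Integrate $(s-i\nu_1)(s-i\nu_2)G(s)e^{\Omega s}$ around the boundary of the sector. The side $\epsilon=\epsilon_0$ contributes $O(me^{-\delta^2m})$. On the two arcs the polynomial factor is $O(\epsilon)$, so they contribute $O(m/\Omega_0^2)=O(1/n)$. By Cauchy's theorem the integral along the axis tends to zero. Therefore

$$\int_{\nu_1}^{\nu_2}(\nu-\nu_1)(\nu_2-\nu)\frac{\nu\,\varphi_\infty(\nu)}{(1+i\nu)^2}\,d\nu=0.$$

Shrinking the interval to Lebesgue points proves the claim for $\nu>1$. Conjugation gives it for $\nu<-1$.

Weak lower semicontinuity now yields $\liminf\mathcal E_\Omega(H)\ge1/2$. On the other hand, eq. (8) gives $\mathcal E_\Omega(H)\le\max(1/\Omega_0,1/a)$. So $a$ is bounded, and eventually $\Omega=\Omega_0$. Using $1-e^{-2a}\le2a$ and lower semicontinuity on compact subsets of $|\nu|>1$,

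$$\liminf\frac{\Omega_0}Q\ge\liminf\frac1{2\pi}\int\frac{|\varphi-1|^2\,d\nu}{(a/\Omega_0)^2+\nu^2}\ge\frac1{2\pi}\int_{|\nu|>1}\frac{d\nu}{\nu^2}=\frac1\pi.$$

Hence $B_0(m,n)\le(1+o(1))\pi\sqrt{n^2-d^2}$. ∎

## APPENDIX B: A CHAIN WITH SEVERAL INPUTS ATTAINS THE LIMIT

Let $E(t)$ be the step response of the chain $H_0=(1+s/n)^{-n}$. It is the Erlang distribution function of order $n$ and mean one. Put $f=E-\mathbf 1_{t>1}$ and

$$\mathcal V=\{t^dp(t)e^{-nt}:\deg p<m\}.$$

For $v\in\mathcal V$ with Laplace transform $\hat v$, the function $H=H_0-s\hat v$ has denominator $(s+n)^n$ and lies in $\mathcal R_0(m,n)$. Plancherel's theorem gives $\mathcal J(H)=\|f-v\|^2$, with the norm of $L^2(0,\infty)$.

Put $\Phi=(te^{1-t})^n$. Chernoff's bound gives $|f|\le\Phi$, and Stirling's formula gives $E'\le\sqrt n\,\Phi/t$. Direct differentiation gives $(tE')'=n(1-t)E'$. By Laplace's method,

$$\|\Phi\|=O(n^{-1/4}),\qquad\|(t-1)^j\Phi/t\|=O(n^{-j/2-1/4})\quad(j=1,2).\tag{B1}$$

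The choice $v=0$ already shows that $B_0(m,n)$ is at least a constant times $\sqrt n$, for every $m\ge0$.

Now let $m\to\infty$ and $\Omega=\sqrt{n^2-d^2}$. The Laguerre functions $t^de^{-nt}L_k^{(2d)}(2nt)$, $k\ge0$, form an orthogonal basis of $L^2(0,\infty)$. They are eigenfunctions of $-\partial_tt\partial_t+d^2/t+n^2t$, with eigenvalues $n(2k+2d+1)$. Those with eigenvalue below $2n^2$ span $\mathcal V$.

Subtract $n^2+d^2$ from this operator and divide by $\Omega^2$. The result is

$$\mathcal M=-\Omega^{-2}\partial_tt\partial_t+U,\qquad U=\frac{t-1}t+\frac{n^2(t-1)^2}{\Omega^2t},$$

which we take to be self-adjoint with the above eigenbasis. The orthogonal projection $\Pi$ onto $\mathcal V$ is its spectral projection on $(-\infty,1]$.

Change variable to $\xi=\Omega(t-1)$, with norm $\|\cdot\|_\xi=\sqrt\Omega\,\|\cdot\|$. Extend $\mathcal M$ to $L^2(\mathbb R)$ as multiplication by $2$ on $\xi<-\Omega$. Since $n^2/\Omega^4\le m^{-2}$, the potential $U$ tends to zero locally uniformly in $\xi$. So $\mathcal Mg\to-g''$ for every $g\in C_c^\infty(\mathbb R)$.

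We use the following standard result [12, Ch. VIII, Cor. 1.6 and Thm. 1.15]. If self-adjoint operators converge on a core of a self-adjoint limit, then their spectral projections on $(-\infty,\lambda]$ converge strongly, provided $\lambda$ is not an eigenvalue of the limit. Hence $\Pi$ converges strongly to the projection onto frequencies $|\nu|\le1$.

Fix a smooth step $S(\xi)$ from $0$ to $1$, with $S'$ compactly supported. Split

$$f=(E-S)+g,\qquad g=S-\mathbf 1_{\xi>0}.$$

The function $g$ is fixed, and its Fourier transform is $(\widehat{S'}-1)/(i\nu)$. Therefore

$$\limsup\|(1-\Pi)g\|_\xi\le\pi^{-1/2}+\|S''\|_\xi.$$

The function $E-S$ is smooth, is $O(t^n)$ at zero, and decays exponentially. It thus lies in the domain of $\mathcal M$. Since $\mathcal M\ge1$ on the range of $1-\Pi$, we have $\|(1-\Pi)(E-S)\|_\xi\le\|\mathcal M(E-S)\|_\xi$. Moreover,

$$\mathcal M(E-S)=-\Omega^{-2}(tE')'+Uf-Ug+\partial_\xi t\partial_\xi S.$$

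By (B1), the first two terms have $\xi$-norm $O(n^{3/4}\Omega^{-3/2}+n^{-1/4})$, which tends to zero because $\Omega^2\ge mn$. The third term tends to zero, and the last tends to $S''$. Altogether,

$$\limsup\sqrt\Omega\,\|f-\Pi f\|\le\pi^{-1/2}+2\|S''\|_\xi.$$

Stretching $S$ makes $\|S''\|_\xi$ arbitrarily small. So $v=\Pi f$ gives $\mathcal J(H)\le(1+o(1))/(\pi\Omega)$. Together with Appendix A and eqs. (6) and (7), this proves eq. (9).

Since $mn\le n^2-d^2\le2mn$, the second statement of Theorem 1 follows for all $m$ above some absolute constant $m_0$. For smaller $m$, the lower bound comes from $v=0$. The upper bound comes from the inclusion $\mathcal R_0(m,n)\subset\mathcal R_0(m+m_0,n+m_0)$. ∎

## APPENDIX C: FEEDBACKS WIDEN THE BAND

We use the Butterworth filter [13]. The exponent $2/3$ comes from a cubic phase error, as it does for the Laguerre shift approximants of [6].

The Butterworth filter $H_0$ of order $q\ge2$ has no zeros, and it has $q$ stable poles on a circle $|s|=W$. It satisfies $H_0(0)=1$ and $|H_0(i\omega)|^{-2}=1+(\omega/W)^{2q}$. Its delay is $\tau_0=-H_0'(0)=1/(W\sin(\pi/2q))$.

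Suppose that $3n/4\le q\le n$ and $1/2\le\tau_0\le1$. Then $W\ge3n/(2\pi)$. The formula for the modulus shows that $\ln H_0$ has no quadratic term. Expanding the logarithm of each factor gives

$$\ln H_0(s)=-\tau_0s+O(|s|^3/n^2),\qquad|s|\le W/2.\tag{C1}$$

All constants in this appendix are absolute. Let $k=\lfloor\min(m/2,n/8)\rfloor$.

If $k=0$, then $m\le6$. For $n\ge2$ take $q=n$ and $\tau_0=1$. By (C1), the error $|H_0(i\omega)-e^{-i\omega}|$ is $O(\min(1,|\omega|^3/n^2))$, so $\mathcal J(H_0)=O(n^{-2/3})$. For $n=1$ use $B_f\ge1$.

If $k\ge1$, then $k\ge(m+1)/16$. Set

$$\Omega=(n^2k)^{1/3}\le n/2,\qquad q=n-2k,\qquad\tau_0=1-2k/\Omega\ge1/2,\qquad V(s)=\frac{\Omega-s}{\Omega+s}.$$

With $s=i\Omega\tan(\theta/2)$ we have $V=e^{-i\theta}$. The linear terms cancel in

$$\Lambda(\theta)=-s-\ln H_0-k\ln V.$$

By (C1), $\Lambda=O(k|\theta|^3)$ on a fixed complex disc about zero. On a smaller fixed real interval, Cauchy's estimates give $|\Lambda'|\le k/2$, and the next three derivatives are $O(k)$. On that interval we also have $|e^\Lambda|=1/|H_0|\le\sqrt2$.

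Let $\chi$ be a fixed smooth even cutoff supported in this interval, with $\chi(0)=1$. For $|j|>k$ we have $|\Lambda'-ij|\ge|j|/2$. Three integrations by parts then show that the $j$th Fourier coefficient of $\chi e^\Lambda$ on $[-\pi,\pi]$ is $O(|j|^{-3})$.

Let $\Sigma$ be the Fourier sum over $|j|\le k$, with its constant term adjusted so that $\Sigma(0)=1$. Its coefficients are real. The discarded tail has bounded derivative, so $|\Sigma-\chi e^\Lambda|=O(|\theta|)$.

The product $V^k\Sigma$ is a real polynomial of degree at most $2k$ in $V$. Hence $H=H_0V^k\Sigma$ belongs to $\mathcal R_f(m,n)$. On the imaginary axis,

$$|H-e^{-i\omega}|\le|\Sigma-\chi e^\Lambda|+|1-\chi|=O(|\theta|)=O(\min(1,|\omega|/\Omega)).$$

Thus $\mathcal J(H)=O(1/\Omega)$. Eqs. (6) and (7) give the lower bound in Theorem 2. ∎

## APPENDIX D: NO FEEDBACK NETWORK DOES BETTER

The argument rests on Bode's gain–phase relation [14]: attenuation outside a band produces a convex group delay inside it. We must show that neither a few zeros nor narrow notches inside the band can remove this convexity. The obstruction for notches is related to Horowitz's bound on the coefficients of zero-free functions [15]. We obtain it from the Marcinkiewicz integral estimate [16], proved below in the form needed.

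Suppose that $Q_a(H)^3/[n^2(m+1)]\to\infty$ along a sequence with $H\in\mathcal R_f(m,n)$. Choose $\Omega_0=o(Q_a(H))$ with $\Omega_0^3/[n^2(m+1)]\to\infty$. Put $\Omega=\max(a,\Omega_0)$ and $G(s)=H(\Omega s)$. By eq. (8),

$$\frac{\Omega^3}{n^2(m+1)}\to\infty,\qquad\int\frac{|G(i\nu)-e^{-i\Omega\nu}|^2}{1+\nu^2}\,d\nu\to0.\tag{D1}$$

In particular $\Omega/(m+1)\to\infty$. We derive a contradiction, passing to subsequences freely.

Define the even functions $\alpha(\nu)=\ln^+(1/|G(i\nu)|)$ and $\gamma(\nu)=\ln^+|G(i\nu)|$. Write

$$\mathcal P[f](u+i\nu)=\frac1\pi\int\frac{u\,f(t)\,dt}{u^2+(\nu-t)^2}$$

for the Poisson integral. If $f\to0$ in $L^2(dt/(1+t^2))$, then $\mathcal P[f](u+i\,\cdot)\to0$ in $L^2(-1,1)$, uniformly for $0<u\le1$. This follows from $L^2$ contractivity for the part $|t|\le2$, and from Cauchy–Schwarz for the rest. By (D1) it applies to $G-e^{-i\Omega\nu}$, and hence to $\gamma\le|G-e^{-i\Omega\nu}|$.

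Factoring out the zeros $\zeta_j$ of $G$ in the right half-plane gives

$$-\ln|G|=\mathcal P[\alpha]-\mathcal P[\gamma]+\mathcal G,\qquad\mathcal G(s)=\sum_j\ln\Big|\frac{s+\bar\zeta_j}{s-\zeta_j}\Big|\ge0.\tag{D2}$$

Each term of $\mathcal G$ has integral $2\pi\min(u,\operatorname{Re}\zeta_j)$ over the line $\operatorname{Re}s=u$. There are at most $m$ terms, so

$$\int\mathcal G(u+i\nu)\,d\nu\le2\pi mu.\tag{D3}$$

**1. Distant attenuation bends the group delay.** By the remark on Poisson integrals, $|G(1/\Omega+i\nu)|\to e^{-1}$ in measure on $[-1,1]$. Eq. (D2) then gives a point of that interval where $\mathcal P[\alpha](1/\Omega+i\nu)\le2$. Hence

$$\int_{-2}^2\alpha=O(\Omega).\tag{D4}$$

For $|\nu|\le1$ define

$$D(\nu)=\frac1\pi\int_{|t|>2}\frac{\alpha(t)\,dt}{(\nu-t)^2},\qquad T=\max_{|\nu|\le1}|\Omega-D(\nu)|.$$

The function $D$ is even and convex, and $D''$ varies by at most a factor $3^4$ on $[-1,1]$. Since $\frac12\min D''\le D(1)-D(0)\le2T$,

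$$0\le D''\le324\,T.\tag{D5}$$

We claim that $T/(m+1)\to\infty$. Otherwise $T=O(m+1)$ along a subsequence. Then $D(0)\sim\Omega$, and (D5) gives $\int_{|t|>2}\alpha\,t^{-4}dt=O(m+1)$. By (D1) we can choose $W$ with

$$\max(1,n/\Omega)\ll W\ll\sqrt{\Omega/(m+1)},$$

where $\ll$ means that the ratio tends to zero. For $u=W$ and $u=2W$, eq. (D4) and the bound $\mathcal P[\gamma](u)\le u\mathcal P[\gamma](1)$ give

$$\mathcal P[\alpha-\gamma](u)=uD(0)+O(u^3(m+1))+O(\Omega/u)+o(u)=(1+o(1))\,\Omega u.$$

The left side equals $\ln|P(u)/N^*(u)|$. Here $P$ is the denominator of $G$, and $N^*$ is its numerator with the right-half-plane zeros reflected. For $u>0$, $|N^*(u)|$ is nondecreasing, and stability gives $|P(2u)|\le2^n|P(u)|$. So $(1+o(1))\Omega W\le n\ln2$. This contradicts the choice of $W$ and proves the claim.

By (D5), a subsequence of $(\Omega-D)/T$ converges uniformly on $[-1,1]$. Its limit $g$ is **concave**, with $\max|g|=1$.

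**2. Nearby attenuation must supply the missing delay.** Remove the distant attenuation by setting

$$M(s)=G(s)\exp\Big(\frac1\pi\int_{|t|>2}\frac{s\,\alpha(t)}{s^2+t^2}\,dt\Big).$$

Then

$$-\ln|M|=\mathcal P[\alpha\mathbf 1_{[-2,2]}]-\mathcal P[\gamma]+\mathcal G.\tag{D6}$$

Each $M$ is bounded and analytic in the right half-plane, so it is the Poisson integral of its boundary values. These satisfy $|M|\le\max(1,|G|)$. By (D1), $M(i\nu)-e^{-i\psi(\nu)}\to0$ in $L^2(-1,1)$, where $\psi(0)=0$ and $\psi'=\Omega-D$.

Evaluate the Poisson integral at $i\nu+s/T$, with $\nu$ in a compact subset of $(-1,1)$. Boundary points outside $[-1,1]$ contribute $O(1/T)$. The difference $M-e^{-i\psi}$ on $[-1,1]$ contributes $o(1)$ in $L^2(d\nu)$. For the remaining part, use $\psi(\nu+t/T)-\psi(\nu)\to g(\nu)t$ and dominated convergence. We obtain

$$e^{i\psi(\nu)}M(i\nu+s/T)\to\exp\big(-|g(\nu)|\operatorname{Re}s-ig(\nu)\operatorname{Im}s\big)$$

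in $L^2_{\rm loc}(-1,1)$, locally uniformly for $\operatorname{Re}s>0$.

Suppose $g<0$ on some interval. Integrating over that interval would exhibit a nonconstant antiholomorphic function of $s$ as a locally uniform limit of holomorphic functions. Hence $g\ge0$.

Now use (D3), (D6) and $m/T\to0$. For every fixed $u>0$,

$$\mathcal P[\alpha\mathbf 1_{[-2,2]}](u/T+i\nu)\to u\,g(\nu)\quad\text{in measure on }[-1,1].\tag{D7}$$

**3. Attenuation inside the band contributes nothing.** Fix $0<u<1$. Divide $[-1,1]$ into equal cells of length between $u/T$ and $2u/T$. Call a cell *good* if it contains a point where the left side of (D7) is at most $2u$, and *bad* otherwise. Since $g\le1$, the bad cells have total length $o(1)$.

Let $J$ be a good cell or a maximal run of bad cells. In either case, one of the points just described lies within distance $2|J|$ of every point of $J$. Bounding the Poisson kernel from below at that point gives

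$$\int_J\alpha\le10\pi T|J|^2.$$

Consider the contributions of these pieces to the Poisson integral on the line $\operatorname{Re}s=1/T$. The good cells carry total mass at most $40\pi u$, so their contribution has $L^1$ norm at most $40\pi u$. Outside the concentric interval $3J$, a bad run $J$ contributes an $L^1$ norm of at most

$$\frac2{\pi T|J|}\int_J\alpha\le20|J|.$$

These bounds sum to $o(1)$, and the intervals $3J$ have total length $o(1)$. Since $u$ is arbitrary,

$$\mathcal P[\alpha\mathbf 1_{[-1,1]}](1/T+i\nu)\to0\quad\text{in measure on }[-1,1].\tag{D8}$$

**4. The remaining attenuation has the wrong curvature.** Subtract (D8) from (D7) with $u=1$:

$$\frac1\pi\int_{1<|t|<2}\frac{T^{-1}\alpha(t)\,dt}{T^{-2}+(\nu-t)^2}\to g(\nu)\quad\text{in measure on }[-1,1].$$

The positive measures $T^{-1}\alpha\,dt$ on $1\le|t|\le2$ therefore have bounded mass. Any weak limit $\mu$ satisfies

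$$g(\nu)=\frac1\pi\int\frac{d\mu(t)}{(\nu-t)^2},\qquad|\nu|<1.$$

So $g$ is either identically zero or strictly convex. Both contradict the conclusion of step 1.

Hence $B_f(m,n)^3=O(n^2(m+1))$ uniformly in $m$ and $n$. Eq. (6) completes the proof of Theorem 2. ∎
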